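\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\w}{\bm{w}}
\newcommand{\one}{\bm{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Counting Proof of the Axiomatic Characterization\\
of Power-Mean Welfare and Malfare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Welfare-centric fair learning rests on the theorem of Cousins (2021) that the axioms of cardinal welfare single out the \emph{power means}, with $p\le1$ for welfare and $p\ge1$ for \emph{malfare}. The original proof delegates its hard step to the Debreu--Gorman theorem. We give a short, self-contained proof that includes this step. We mark each coordinate axis with small steps of equal value, count the steps, and take a convergent subsequence of the normalized counts. One comparison between counts shows that the limit is finite, continuous, and strictly increasing. The argument covers every real exponent, zero sentiments, and weighted and infinite populations. Read literally, the original statement needs four corrections. We make them explicit and give a counterexample for each.
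\end{abstract}

\section{Introduction}

A learner that serves several groups must combine their risks into one objective. \citet{cousins2021} calls such an objective a \emph{malfare function}, and derives from a list of axioms that it must be a power mean with $p\ge1$. That paper names this characterization (its Theorem~2.7, \emph{Aggregator Function Properties}) as its main contribution, and builds its fair-PAC learning guarantees on it.

Nearly all of the difficulty lies in showing that a continuous ordering which ignores unconcerned agents is the ordering of a \emph{sum}. The original proof cites \citet{debreu1960} and \citet{gorman1968} for this. The usual constructions of the sum are long, because measurements made with different units, in different regions, and on different pairs of axes must all be shown to agree.

We avoid checking any such agreement. A single grid, laid on all axes at once, gives an integer-valued sum that respects the ordering up to an error of $g$, the number of groups. This error \emph{does not depend on the mesh or the extent of the grid}. It therefore vanishes after normalization along any sequence of finer and larger grids, however unrelated they are to each other.

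\subsection{Related Work}

\citet{debreu1960} obtains additive representations from the Thomsen--Blaschke theory of hexagonal webs. \citet{krantz1971} reduce them, through auxiliary algebraic structures, to a local form of H\"older's theorem on ordered groups, which they prove by showing that ratios of step counts converge. Closest to our argument are the direct grid constructions of \citet{koopmans1972} and \citet[Chapter~III]{wakker1989}. The latter builds a grid using a cancellation condition, halves it repeatedly, and extends the result to the whole product. A recent formalization of that route still takes the central construction as a hypothesis \citep{li2026}. Several of these works treat more general factors than the real, monotone coordinates needed here.

Our ingredients have clear precedents. The rulers below are the \emph{standard sequences} of this literature, and \citet{wakker1991} shows how much simpler the theory is on equally spaced structures. That continuity of the representation can be deduced after its construction appears in \citet{wakker1988}. Taking a subsequential limit of ratios of counts is the device by which \citet{haar1933} constructs invariant measures. The equivalent constant in Section~\ref{sec:power} goes back to \citet{wold1943}, and the passage from sums to powers is classical (\citealp{burk1936}; \citealp[Theorem~84]{hardy1952}). What is new, to our knowledge, is the reduction of the whole construction to the two counting inequalities \eqref{eq:count} and \eqref{eq:compare}.

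Short characterizations of means are known under other hypotheses. Those of \citet{kolmogorov1930} and \citet{leinster2011} compare populations of different sizes. That of \citet{bohnenblust1940} concerns norms, and relies on homogeneity and on zero coordinates. None gives additivity on a fixed population without scale invariance, which is part of the theorem here. \citet{cousins2023} revisits the welfare axioms themselves, whereas our concern is the proof.

\subsection{Contributions}

Section~\ref{sec:statement} states the axioms and the theorem. The rest of the paper does the following.
\begin{enumerate}
\item Section~\ref{sec:count} proves existence and uniqueness of additive representations by counting. It uses no hexagon condition, ordered group, halving of grids, patching of local representations, or induction on the number of groups.
\item Section~\ref{sec:power} deduces all six items of the theorem. Either transfer principle turns out to determine the weights, so with three or more groups the characterization of fair welfare and malfare needs no additional axiom.
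\item Section~\ref{sec:examples} shows that none of our corrections to the printed statement can be dropped.
\end{enumerate}
Routine approximation arguments, for zeros, splitting of groups, and infinite populations, are given in full in the appendix.

\section{Characterizing Aggregator Functions}
\label{sec:statement}

A \emph{population} is a probability space $(\Omega,\w)$, and $\E$ denotes expectation under $\w$. In a finite population, every group has positive weight. A \emph{sentiment} is a measurable $S:\Omega\to[0,\infty)$, taken up to null sets, and it is \emph{simple} if it has finitely many values. An \emph{aggregator} assigns to each sentiment an extended real number $\M(S;\w)$, written $\M(S)$ when $\w$ is fixed.

\subsection{The Axioms}

\begin{definition}[Axioms; {\citealp[Definition~2.4]{cousins2021}}]
The following are required of all sentiments $S,T$ and scalars $\alpha,\beta\ge0$.
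\begin{enumerate}
\item \emph{Monotonicity}: If $0<S\le T$ and $\w(S<T)>0$, then $\M(S)<\M(T)$.
\item \emph{Symmetry}: Permuting sentiments and weights together leaves $\M$ unchanged.
\item \emph{Continuity}: The sets $\{S:\M(S)\le\M(T)\}$ and $\{S:\M(S)\ge\M(T)\}$ are closed.
\item \emph{Independence of Unconcerned Agents}: If $S=T=\alpha$ on a subpopulation, replacing $\alpha$ by $\beta$ there does not affect whether $\M(S)\le\M(T)$.
\item \emph{Independence of Common Scale}: If $\M(S)\le\M(T)$, then $\M(\alpha S)\le\M(\alpha T)$.
\item \emph{Multiplicative Linearity}: $\M(\alpha S)=\alpha\M(S)$.
\item \emph{Unit Scale}: $\M(\one)=1$.
\item \emph{Pigou--Dalton}: If $\E S=\E T=\mu$ and $|T-\mu|\le|S-\mu|$ pointwise, then $\M(T)\ge\M(S)$.
\item \emph{Anti Pigou--Dalton}: Under the same hypothesis, $\M(T)\le\M(S)$.
\end{enumerate}
\end{definition}

We use axioms 4 and 5 only for positive sentiments and scalars. This matters, since power means with $p\le0$ violate axiom 4 at $\alpha=0$. We use axioms 8 and 9 only for constant $T$.

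The source does not specify a topology for infinite $\Omega$. We need the sets in axiom 3 to be closed only under three kinds of limit: convergence of the values on a fixed finite partition, increasing pointwise convergence of positive simple sentiments, and $S+\varepsilon\to S$ as $\varepsilon\downarrow0$. Every power mean respects these limits, and on finite populations they amount to ordinary convergence.

Axioms 1--7 do not say that a group's influence is proportional to its weight. The source motivates weights by the splitting property below, but does not list it as an axiom.

\begin{definition}[Anchored Weights]
An aggregator is \emph{splitting-invariant} if it is defined, and obeys the axioms under discussion, on all finite populations as well as on $\Omega$, and its value at a simple sentiment depends only on that sentiment's distribution. The weights are \emph{anchored} if $\M$ is splitting-invariant, or if $\Omega$ is finite and $\w$ is uniform.
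\end{definition}

\subsection{Power Means and the Characterization Theorem}

For continuous, strictly increasing $f:(0,\infty)\to\R$, extend $f^{-1}$ by $f^{-1}(\inf f)=0$ and $f^{-1}(\sup f)=\infty$. Following the source's convention for zeros, write
\[
\E_f[S]\doteq\lim_{\varepsilon\downarrow0}\E f(S+\varepsilon),
\qquad
\M_f(S;\w)\doteq f^{-1}\bigl(\E_f[S]\bigr).
\]
For positive simple $S$, this gives $\E_f[S]=\E f(S)$. The \emph{power mean} $\M_p$ is the case $f=f_p$, where $f_0(x)\doteq\ln x$ and $f_p(x)\doteq\sgn(p)x^p$ for $p\ne0$.

\begin{theorem}[Aggregator Function Properties]
\label{thm:main}
Fix $(\Omega,\w)$. Suppose that $\Omega$ contains three disjoint sets of positive weight, or that $\M$ is splitting-invariant.
\begin{enumerate}
\item \emph{Identity}: Axioms 6--7 imply $\M(\alpha\one)=\alpha$.
\item \emph{Linear Factorization}: With anchored weights, axioms 1--4 imply that $\M(S)=F(\E_f[S])$ for all $S$, where $f$ and $F$ are strictly increasing and $f$ is continuous. If $t\mapsto\M(t\one)$ is continuous, then $F$ is continuous on the range of $f$.
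\item \emph{Debreu--Gorman}: If axiom 5 holds as well, we may take $f=f_p$ for some $p\in\R$.
\item \emph{Power Mean}: If axioms 6--7 hold as well, then $F=f_p^{-1}$, so $\M(S)=\M_p(S;\w)$.
\item \emph{Fair Welfare}: Whether or not the weights are anchored, axioms 1--5 and 8 imply the conclusion of item 3 with $p\le1$. Adding axioms 6--7 gives that of item 4.
\item \emph{Fair Malfare}: The same holds with axiom 9 in place of axiom 8, and with $p\ge1$.
\end{enumerate}
Under splitting invariance, $f$ and $p$ do not depend on the population or its weights.
\end{theorem}

\section{Additive Representation by Counting}
\label{sec:count}

This section contains the main argument. Beyond elementary facts about continuous functions, it uses only \emph{Helly's selection theorem}: a sequence of nondecreasing functions $\R\to\R$, uniformly bounded on each bounded interval, has a pointwise convergent subsequence.

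\begin{theorem}[Additive Representation]
\label{thm:add}
Suppose $g\ge3$, and $u:\R^g\to\R$ is continuous and strictly increasing in each coordinate. Suppose also that whenever $x_i=y_i$, changing this common value does not affect whether $u(x)\le u(y)$. Then there are continuous, strictly increasing $v_1,\dots,v_g:\R\to\R$, with $v_i(0)=0$, such that
\[
u(x)\le u(y)\iff\sum_i v_i(x_i)\le\sum_i v_i(y_i).
\]
These functions are unique up to a common positive factor.
\end{theorem}

\begin{proof}
A \emph{step} is an interval $[a,b]$, with $a<b$, on one of the $g$ axes. Given steps on two different axes, start from a point whose coordinates on those axes are the left endpoints. The steps \emph{match}, or are \emph{copies} of each other, if taking either one leads to the same value of $u$. By hypothesis, the other coordinates of the point are irrelevant. We use two facts.
\begin{enumerate}
\item[(T)] \emph{Matching is transitive for steps on three distinct axes.}

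Indeed, all three steps can be taken from the same point.
\item[(C)] \emph{Given $R,\varepsilon>0$, there is $\delta>0$ such that every step shorter than $\delta$ that starts in $[-R,R]$ has a copy shorter than $\varepsilon$, on any other axis and from any starting point in $[-R,R]$.}

Indeed, on the compact cube $[-R,R]^g$, raising a coordinate by $\varepsilon$ gains at least some $\eta>0$, while raising one by less than a suitable $\delta$ gains less than $\eta$. The intermediate value theorem supplies the copy.
\end{enumerate}

\paragraph{Rulers.}
Fix an integer $m\ge1$ and a short step $\sigma$ starting at $0$ on axis 1. On every other axis, lay copies of $\sigma$ end to end, from $-m$ until they pass $m$. Then do the same on axis 1 with copies of $\tau$, the first step laid on axis 2. By two uses of (C), if $\sigma$ is short enough, all these copies exist and are shorter than $1/m$. Each \emph{ruler} does pass $m$: otherwise its marks would converge, and in the limit, taking $\sigma$ or $\tau$ would gain nothing.

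\emph{Any two steps of different rulers match.} This is three uses of (T). Steps on distinct axes $i,j\ge2$ match through $\sigma$. Hence steps on axes $1$ and $j\ge3$ match through $\tau$. Hence steps on axes 1 and 2 match through any step of ruler 3.

\paragraph{Counting.}
Number the marks of each ruler $0,1,2,\dots$. On the resulting grid, lowering one index by 1 and raising another by 1 preserves $u$. Such moves connect any two grid points with the same index sum, so on the grid $u$ is a strictly increasing function of that sum.

Let $k_i(t)$ be the number of steps of ruler $i$ contained in $(-\infty,t]$. For $x,y\in[-m,m]^g$, rounding $x$ down and $y$ up to the grid gives
\begin{equation}
\label{eq:count}
u(x)\le u(y)\implies\sum_i k_i(x_i)\le\sum_i k_i(y_i)+g.
\end{equation}
For any step $I=[a,b]$ on axis $i$, put $\#I\doteq k_i(b)-k_i(a)$. By \eqref{eq:count}, matching steps within $[-m,m]$ have counts differing by at most $g$.

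Now fix $R>0$ and a step $J$. By (C), any sufficiently short step $I\subseteq[-R,R]$ can be copied into $[0,1]$ on an axis carrying neither $I$ nor $J$, and from there into $J$. Hence there is $\delta=\delta(R,J)>0$ such that, for all large $m$,
\begin{equation}
\label{eq:compare}
\#I\le\#J+2g\qquad\text{for every step $I\subseteq[-R,R]$ shorter than $\delta$, on any axis.}
\end{equation}

\paragraph{The limit.}
Let $U$ be the step $[0,1]$ on axis 1, so that $\#U\ge m$. Cutting $[-R,R]$ into short steps and applying \eqref{eq:compare} with $J=U$ shows that the nondecreasing functions $(k_i(t)-k_i(0))/\#U$ are bounded on $[-R,R]$, uniformly in $m$. By Helly's theorem, along a subsequence of $m$ the limits
\[
v_i(t)\doteq\lim\frac{k_i(t)-k_i(0)}{\#U}
\]
exist for all $i$ and $t$. Write $\Delta I\doteq v_i(b)-v_i(a)$ for $I=[a,b]$ on axis $i$. Then $\Delta U=1$, and \eqref{eq:compare} becomes $\Delta I\le\Delta J$.

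If some $\Delta J$ were $0$, cutting $U$ into short steps would give $\Delta U=0$. So each $v_i$ is \emph{strictly increasing}. Cutting $U$ into $n$ pieces yields a step $J$ with $\Delta J\le1/n$, so $\Delta I\le1/n$ for all short steps $I\subseteq[-R,R]$. So each $v_i$ is \emph{continuous}.

Let $V(x)\doteq\sum_i v_i(x_i)$. By \eqref{eq:count}, $u(x)\le u(y)$ implies $V(x)\le V(y)$. If $u(x)<u(y)$, raise $x_1$ slightly to obtain $x'$ with $u(x')\le u(y)$. Then $V(x)<V(x')\le V(y)$, which completes the proof of existence.

\paragraph{Uniqueness.}
Let $h_1,\dots,h_g$ be another such family. Matching steps have equal $h$-increments, so all steps of the $m$th set of rulers have one increment $d_m$. Thus, for $|t|\le m$,
\[
\bigl|h_i(t)-d_m\bigl(k_i(t)-k_i(0)\bigr)\bigr|\le d_m,
\]
and $d_m\to0$ by continuity of $h_1$ at $0$. Taking $i=1$ and $t=1$ gives $d_m\,\#U\to h_1(1)$. Therefore $h_i(t)=h_1(1)\,v_i(t)$.
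\end{proof}

\section{From Additive Representations to Power Means}
\label{sec:power}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Item 1 is immediate. For the others, put $\varphi(t)\doteq\M(t\one)$. It suffices to find the appropriate $f$ with
\begin{equation}
\label{eq:goal}
\M(S)=\varphi\bigl(\M_f(S;\w)\bigr)\qquad\text{for all positive simple }S.
\end{equation}
Indeed, Lemma~\ref{lem:extend} extends \eqref{eq:goal} to all sentiments, so we may take $F=\varphi\circ f^{-1}$. Axioms 6--7 make $\varphi$ the identity, which gives item 4.

\paragraph{Additivity (item 2).}
First let $\Omega=\{1,\dots,g\}$ with $g\ge3$. For positive $x$, the sets $\{t>0:\varphi(t)\le\M(x)\}$ and $\{t>0:\varphi(t)\ge\M(x)\}$ are nonempty and closed in $(0,\infty)$, and they cover it. They therefore meet, and by axiom 1 they do so in a single point $c(x)$. The function $c$ orders positive sentiments as $\M$ does. It is continuous, since $\{c\le t\}$ and $\{c\ge t\}$ are closed. By axioms 1 and 4, Theorem~\ref{thm:add} applies to $u(z)\doteq c(e^{z_1},\dots,e^{z_g})$. So, for any $\w$, the ordering is that of $\sum_i v_i(\ln x_i)$.

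If $\w$ is uniform, axiom 2 says that $u$ is symmetric. Comparing points with one nonzero coordinate gives $v_1=\dots=v_g$, so \eqref{eq:goal} holds with $f=v_1\circ\ln$. Under splitting invariance, Lemma~\ref{lem:split} carries \eqref{eq:goal}, with the same $f$, from three equally weighted groups to every population.

\paragraph{Scale (item 3).}
Return to $g\ge3$ groups with any weights. By axiom 5, for each $s\in\R$ the functions $t\mapsto v_i(s+t)-v_i(s)$ also represent $u$. Uniqueness gives $A(s)>0$ such that
\begin{equation}
\label{eq:scale}
v_i(s+t)=v_i(s)+A(s)v_i(t)\qquad\text{for all }i,s,t,
\end{equation}
and setting $t=1$ shows that $A$ is continuous. If $A\equiv1$, each $v_i$ is continuous and additive, hence linear, and we put $p=0$. Otherwise, exchanging $s$ and $t$ gives $(A(s)-1)v_i(t)=(A(t)-1)v_i(s)$, so each $v_i$ is a nonzero multiple of $A-1$. Then \eqref{eq:scale} reads $A(s+t)=A(s)A(t)$, so $A(t)=e^{pt}$ for some $p\ne0$.

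In both cases $v_i(\ln x)=a_if_p(x)+\text{const}$, with $a_i>0$ because $v_i$ is increasing. Rescaling so that $\sum_i a_i=1$, we obtain
\begin{equation}
\label{eq:power}
c(x)=\M_p(x;\bm a).
\end{equation}
For uniform $\w$ the $a_i$ are equal, so we may take $f=f_p$. Lemma~\ref{lem:split} again handles the splitting-invariant case.

\paragraph{Fairness (items 5 and 6).}
By \eqref{eq:power} and axiom 9 with constant $T$, the function $\M_p(x;\bm a)-\sum_i w_ix_i$ is nonnegative. It vanishes at $x=\one$, so its gradient there, which is $\bm a-\w$, is zero. Thus $\bm a=\w$. If $p<1$, strict concavity of $f_p$ would make this function negative at every nonconstant $x$. Hence $p\ge1$. Axiom 8 reverses the sign, and gives $\bm a=\w$ and $p\le1$ in the same way.

For general $\Omega$, apply this to the sentiments constant on the cells of a finite partition into at least three sets of positive weight. Any two such partitions have a common refinement, up to null sets, and distinct exponents give distinct orderings. So one $p$ serves for all partitions, which proves \eqref{eq:goal}. If no such partition exists, then $\M$ is splitting-invariant by hypothesis, and we apply Lemma~\ref{lem:split} to the three-group result.
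\end{proof}

\section{A Comparison with the Printed Statement}
\label{sec:examples}

Theorem~\ref{thm:main} differs from the printed Theorem~2.7 of \citet{cousins2021} in four places:
\begin{enumerate}
\item[(a)] it asks for three groups, or splitting invariance;
\item[(b)] item 2 assumes axiom 4, as the source's Figure~1 does, although its statement lists only axioms 1--3;
\item[(c)] items 2--4 ask for anchored weights, or else a transfer principle as in items 5--6; and
\item[(d)] continuity of $F$ requires continuity of $\M$ along constants.
\end{enumerate}
We claim no novelty for these conditions. The statement is false if any one of them is omitted.

\begin{example}[Three Groups and Independence]
On finite populations with at least two groups, let $D(S)\doteq\E S+\frac14\E|S-\E S|$. Adding $h\ge0$ to $S$ raises $D$ by at least $\frac12\E h$, and $D$ satisfies axioms 1--3, 5--7, and 9. It is not differentiable at $\one$, so it is not a power mean. On two groups, axiom 4 follows from strict monotonicity, so (a) is needed. On three equally weighted groups, a factorization as in item 2 would give axiom 4 for positive sentiments, and item 4 would then make $D$ a power mean. So (b) is needed.
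\end{example}

\begin{example}[Ignoring the Weights]
The unweighted average satisfies axioms 1--7 for every $\w$ on a finite population. Unlike $F(\E f(S))$, it is unchanged when two groups of different weights exchange different sentiments. So (c) is needed.
\end{example}

\begin{example}[Discontinuous Rescaling]
Axioms 1--5 survive composition of $\M$ with any strictly increasing function, including one with jumps. So (d) is needed.
\end{example}

\section{Conclusion}

The power-mean characterization follows from two counting inequalities and a classical functional equation. Inequality \eqref{eq:count} supplies additivity, and inequality \eqref{eq:compare} supplies all the regularity. The role of the third group is visible in both: it provides an axis through which two other steps can be compared. The axiomatic foundation of fair-PAC learning can thus be checked in full without the general theory of additive measurement.

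\appendix

\section{Deferred Approximation Arguments}

Throughout, $\varphi(t)=\M(t\one)$, and limits of sentiments are of the three kinds listed in Section~\ref{sec:statement}.

\begin{lemma}[Comparisons Pass to Limits]
\label{lem:closed}
Suppose axiom 3. If $S_k\to S$, $T_k\to T$, and $\M(S_k)\le\M(T_k)$ for all $k$, then $\M(S)\le\M(T)$.
\end{lemma}

\begin{proof}
Suppose $\M(T)<\M(S)$. By axiom 3, for large $k$ we have $\M(T)<\M(S_k)\le\M(T_k)<\M(S)$. Fix such a $k$. By axiom 3 again, $\M(T_l)<\M(S_k)<\M(S_l)$ for large $l$, a contradiction.
\end{proof}

\begin{lemma}[Zeros and General Sentiments]
\label{lem:extend}
Suppose axioms 1 and 3, and \eqref{eq:goal}. Then $\M(S)=\varphi(\M_f(S;\w))$ for every sentiment $S$, with a suitable value $\varphi(\infty)$ if one is needed, and $\varphi$ is strictly increasing.
\end{lemma}

\begin{proof}
By axiom 1, $\varphi$ is strictly increasing on $(0,\infty)$. By Lemma~\ref{lem:closed}, also $\varphi(0)\le\varphi(t/2)<\varphi(t)$ for $t>0$.

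Given $S$ and $\varepsilon>0$, put $c_\varepsilon\doteq f^{-1}(\E f(S+\varepsilon))$, and choose simple $S_k\ge\varepsilon$ increasing to $S+\varepsilon$. By monotone convergence, $\M_f(S_k;\w)\to c_\varepsilon$. By \eqref{eq:goal} and Lemma~\ref{lem:closed}, $\M(S+\varepsilon)=\varphi(c_\varepsilon)$ if $c_\varepsilon$ is finite, and otherwise $\M(S+\varepsilon)\ge\varphi(t)$ for every finite $t$.

Now let $\varepsilon\downarrow0$, so that $c_\varepsilon$ decreases to $\M_f(S;\w)$. If this limit is finite, Lemma~\ref{lem:closed} gives the claim. Otherwise $\M(S)\ge\varphi(t)$ for every finite $t$. Then $\M(S)$ is at least the value of every positive simple sentiment and, by the same two limits, of every sentiment. All such $S$ therefore share one value, which exceeds every $\varphi(t)$, and we call it $\varphi(\infty)$.
\end{proof}

The last lemma uses the standard passage through rational weights \citep[see, e.g.,][Section~2.4]{leinster2011}.

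\begin{lemma}[Splitting]
\label{lem:split}
Suppose axioms 1--4 and splitting invariance. If \eqref{eq:goal} holds for three equally weighted groups, then it holds, with the same $f$ and $\varphi$, for every population.
\end{lemma}

\begin{proof}
By splitting invariance, $\varphi$ is the same on all populations. By the uniform case of Section~\ref{sec:power}, \eqref{eq:goal} holds on $3n$ equally weighted groups with some function $f^{(n)}$. Restrict to sentiments constant on three blocks of size $n$. Uniqueness in Theorem~\ref{thm:add} shows that $f^{(n)}$ is a positive affine transform of $f$, so it defines the same mean. Thus \eqref{eq:goal} holds whenever the values of $S$ have rational probabilities.

Now let $S$ take the positive values $x_1<\dots<x_r$ with probabilities $w_1,\dots,w_r>0$. Choose rationals $q_i\in(0,w_i)$, and realize this distribution on $2r$ groups, of weights $q_i$ and $w_i-q_i$. Replace the sentiment on all groups of the second kind by $x_1$ to obtain $S^-$, and by $x_r$ to obtain $S^+$. The values of $S^\pm$ have rational probabilities, so axiom 1 gives
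\[
\varphi\bigl(\M_f(S^-)\bigr)\le\M(S)\le\varphi\bigl(\M_f(S^+)\bigr).
\]
As each $q_i\to w_i$, both means tend to $\M_f(S;\w)$, and Lemma~\ref{lem:closed} yields \eqref{eq:goal}.
\end{proof}

\end{document}
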